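# Single-Round Privacy Limits of Sparsified Secure Aggregation with Low-Rank Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparsified secure aggregation lets each user upload a fraction $\alpha$ of its update, and measures privacy by the number of honest users summed at each coordinate. We study how far this guarantee can be strengthened when updates have low rank, as small-batch gradients of a fully connected layer do. Suppose that $N$ honest users hold incoherent rank-$r$ updates of an $n\times n$ layer, and that the server sees only one sparsified sum and the users' coordinates. If $\alpha N\ge\log n$ and $Nr$ is at most $n$, up to incoherence and logarithmic factors, a convex program recovers every update. Recovery is exact in the absence of rounding, and includes the entries that were never sent.

We then determine what is gained by hiding the coordinates. Consider Gaussian updates of fixed rank, independent sparsification at a constant rate, and added noise comparable to the sparsification noise. Reconstruction is possible up to $N\approx n$ users with public coordinates, and up to $N\approx n^{2/3}$ users with hidden coordinates. We prove lower bounds matching both thresholds up to logarithmic factors. The attack on hidden coordinates uses exhaustive search.

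**Index Terms:** Federated learning, secure aggregation, sparsification, low-rank recovery, lower bounds.

## I. Introduction

In federated learning, a server trains a model from updates that users compute on private data. Secure aggregation [2] protects these updates by disclosing only their sum, but it requires each user to upload a vector as long as the model.

Ergün, Sami and Güler [1] reduce this cost with `SparseSecAgg`, in which each user uploads its own random subset of about an $\alpha$ fraction of the coordinates. Their privacy theorem shows that each coordinate of the result combines $T\approx\alpha N$ of the $N$ honest surviving users. Later work also hides the selected coordinates [3], or enforces a minimum number of contributors per coordinate [4].

All of these protocols disclose the sum of the *sparsified* updates. When users select different coordinates, this sum is not determined by the sum of their updates, and better cryptography cannot remove the extra information in it. This leads to the following question: *"If the server learns nothing beyond one sparsified sum, how many users are needed to keep it from reconstructing the individual updates?"*

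We answer this question for low-rank updates. The answer depends on the width of the layer, and a large $T$ alone gives no protection. Our contributions are as follows.

1. For incoherent rank-$r$ updates of an $n\times n$ layer, one unrounded `SparseSecAgg` aggregate determines every update when $\alpha N\ge\log n$ and $Nr\le n$, up to incoherence and logarithmic factors. Recovery is by convex programming, and the range is optimal up to those factors.
2. The attack extends to all sparsifiers with public coordinates that treat users symmetrically and coordinates independently and identically. In this class, any constant-factor reduction in variance over a common pattern exposes sufficiently wide layers.
3. For Gaussian updates of fixed rank, with independent sparsification and added noise, we find the reconstruction thresholds for public and hidden coordinates up to logarithmic factors.

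Table I summarizes the third contribution.

**Table I.** Gaussian model with constant sampling rate, under the conditions of Corollary 3.

| Sparsification patterns | All updates are reconstructed | No estimator asymptotically beats zero |
|---|---|---|
| Independent, public | $N\le n/\operatorname{polylog}n$ | $N\gg n$ |
| Independent, hidden | $N\le n^{2/3}/\operatorname{polylog}n$ | $N\gg n^{2/3}$ |
| Common to all users | | $1\ll N\le n$, even without noise |

## II. Related Work

The closest work is that of Sami and Güler [3]. They use the coordinates observed over many training rounds to reconstruct gradients, and they propose coordinate hiding as a defense. Lam et al. [5] disaggregate updates by exploiting changes in participation across rounds. Our attacks need one round, and the second one applies to hidden coordinates.

The guarantees in [1], [3], [4] count contributors or take the sparse aggregate as permitted leakage, as does the recent top-$K$ protocol [6]. Our results concern the information in that aggregate, for random sparsification. A pattern common to all users, as in [7], discloses only a function of the true sum.

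Other single-round attacks use a server that tampers with the model [8], or extract examples from an unsparsified sum using sparsity or non-Gaussianity [9], [10]. Our server is passive. In our Gaussian model, reconstruction from the unsparsified sum of many users is provably impossible, so the leakage is caused by sparsification.

Sums of masked matrices also arise in snapshot compressive imaging [11]. Convex low-rank demixing is analyzed in [12], [13] for measurements built from independent Gaussian matrices. Our proof for public coordinates adapts the golfing scheme [14], [15], the partition correction of [12], [13], and the stability argument of [16] to binary patterns that are dependent across users. Mixture matrix completion [17] has hidden assignments, but each observed entry comes from a single matrix. For hidden coordinates, we borrow the quartic objective of independent component analysis [18] and the information inequality of [19], [20]. To our knowledge, the single-round guarantees and the $n^{2/3}$ threshold are new.

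Sections III and IV describe the model, Section V gives the attacks, and Section VI states the results. The main proofs are in the appendix.

We write $\odot$ for the entrywise product. The operator, Frobenius, nuclear and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$. For tuples of matrices, inner products and squared Frobenius norms are summed over the components. Constants $C,c>0$ may change between occurrences.

## III. Background

### A. Low-Rank Updates

When a fully connected layer is applied once to an example, its weight gradient is an outer product. Hence $E$ local SGD steps on batches of size $b$ produce an update of rank at most $Eb$. We consider one layer of size $n\times n$, with $n\ge3$, and write $G_i$ for the update of user $i$. Public scaling factors are absorbed into $G_i$.

### B. Pairwise Sparsification

Consider `SparseSecAgg` with $N_0$ users and $\alpha\in(0,1]$. At each coordinate, each pair of users is activated independently with probability $\alpha/(N_0-1)$. A user sends the coordinate if it belongs to an active pair. The resulting pattern $M_i\in\{0,1\}^{n\times n}$ is disclosed to the server.

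## IV. Problem Formulation

**Threat model.** The server follows the protocol and subtracts the contributions of colluding users. There remain $N\ge2$ honest survivors, chosen independently of the patterns. The server obtains
$$Y=\mathcal A(G)+Z,\qquad \mathcal A(G)=\sum_{i=1}^N M_i\odot G_i, \tag{1}$$
where $Z$ is rounding error or added noise. We assume that finite-field arithmetic does not overflow. With *public coordinates*, the view is $(Y,M_1,\dots,M_N)$. With *hidden coordinates*, it is $Y$ alone. The system parameters are known.

**Key performance metrics.**

1. *Contributors:* with $p=P[M_i(\ell)=1]$, the expected number of honest users at a coordinate $\ell$ is $T=pN$.
2. *Variance:* $\omega=\operatorname{Var}\big(\frac1{pN}\sum_iM_i(\ell)\big)$ is the sparsification coefficient in the convergence bound [1, Theorem 4], for equal weights and with all users honest and present.
3. *Reconstruction error:* for random updates,
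$$\mathrm{mse}=\inf_{\hat G}\frac{\mathbb E\min_\pi\sum_i\|\hat G_{\pi(i)}-G_i\|_F^2}{\mathbb E\|G\|_F^2}.$$
The infimum is over all functions of the view, and $\pi$ ranges over permutations. The zero estimator has error $1$.

The result on exact recovery uses two assumptions.

**Assumption 1.** The vectors $m_\ell=(M_1(\ell),\dots,M_N(\ell))$ are IID over the coordinates. Their law is exchangeable, they have at most $s$ ones, and $\lambda:=P[M_1(\ell)=1,\ M_2(\ell)=0]>0$.

**Assumption 2.** Each $G_i$ is fixed, has rank at most $r$, and has compact singular value decomposition $A_i\Sigma_iB_i^\top$. For some $\mu\ge1$, all rows of $A_i$ and $B_i$ have squared norm at most $\mu r/n$, and $\|A_iB_i^\top\|_\infty\le\sqrt{\mu r}/n$.

This is the usual incoherence condition [15]. It does not restrict the singular values, or the relation between different users' updates. The results on thresholds use the following model instead.

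**Assumption 3.** The rank $r$ is fixed, and $G_i=U_iV_i^\top/\sqrt r$ for standard Gaussian $U_i,V_i\in\mathbb R^{n\times r}$. The entries of $M_i$ are Bernoulli($p$) with $1/N\le p\le1/2$, and those of $Z$ are $\mathcal N(0,\tau^2)$. All these variables are independent. Constants may depend on $r$.

In this model $\mathbb E\|G_i\|_F^2=n^2$. Sparsification already contributes variance $(1-p)T$ to each entry of $Y$, so noise with $\tau^2=T$ at most triples the aggregation error.

## V. The Disaggregation Framework

### A. Public Coordinates

The patterns act as signatures that distinguish the users. Given a bound $\|Z\|_F\le\delta$, the server solves
$$\min_{X_1,\dots,X_N}\ \sum_i\|X_i\|_*\quad\text{subject to}\quad\|\mathcal A(X)-Y\|_F\le\delta. \tag{2}$$
For the larger noise of Assumption 3, it instead takes the best rank-$r$ approximation of
$$\tilde G_i=\frac{(M_i-p\mathbf 1\mathbf 1^\top)\odot Y}{p(1-p)}. \tag{3}$$

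### B. Hidden Coordinates

Put $R=Nr$, $U=[U_1\cdots U_N]$ and $V=[V_1\cdots V_N]$. Let $P_i$ project $\mathbb R^R$ onto the $i$th block, so that $G_i=UP_iV^\top/\sqrt r$.

Given the updates, the mean of $Y$ is $pUV^\top/\sqrt r$, which is unchanged by a common rotation of $U$ and $V$. The variance of $Y(\ell)$ is $\tau^2+p(1-p)\sum_iG_i(\ell)^2$, which does change. Algorithm 1 uses the mean to find the factors up to rotation, and then uses the variance to separate the users.

**Algorithm 1: Disaggregation with hidden coordinates**

1. Let $k=\lfloor n/2\rfloor$, $I_1=\{1,\dots,k\}$ and $I_2=\{k+1,\dots,2k\}$. Let $\Phi,\Psi$ contain the top $R$ left and right singular vectors of $Y[I_1,I_1]$.
2. With $\gamma=\sqrt r/(p\sqrt k)$, set $\hat U=\gamma Y[:,I_1]\Psi$ and $\hat V=\gamma Y[I_1,:]^\top\Phi$. Denote their rows by $\hat u_a$ and $\hat v_b$.
3. For $a,b\in I_2$, set $H(a,b)=\big(Y(a,b)-p\langle\hat u_a,\hat v_b\rangle/\sqrt r\big)^2$.
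4. For a unit vector $z\in\mathbb R^R$, let $f_z$ and $g_z$ be the vectors $(\cos\langle z,\hat u_a\rangle)_{a\in I_2}$ and $(\cos\langle z,\hat v_b\rangle)_{b\in I_2}$, each centered to have sum zero. Set
$$\Gamma(z)=\frac{e\,r}{p(1-p)k^2}\,f_z^\top Hg_z .$$
5. Among rank-$r$ orthogonal projectors $\hat Q_1,\dots,\hat Q_N$ that sum to the identity, minimize $\sup_z\big|\Gamma(z)-\sum_i\|\hat Q_iz\|^4\big|$.
6. Output $\hat G_i=\hat U\hat Q_i\hat V^\top/\sqrt r$.

Step 5 is an exhaustive search, and we make no efficiency claim for it.

## VI. Theoretical Analysis

### A. Exact Recovery

**Theorem 1 (Exact disaggregation).** Let Assumptions 1 and 2 hold, and suppose that
$$n\ge C\mu r\,\frac s\lambda\,\log^4n .$$
With probability at least $1-1/n$, for every $\delta\ge0$ and every $Z$ with $\|Z\|_F\le\delta$, each solution $\hat G$ of (2) satisfies $\|\hat G-G\|_F\le Cn^{3/2}\delta$. In particular, $\hat G=G$ when $\delta=0$.

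*Proof.* See Appendix A. ∎

**Corollary 1 (`SparseSecAgg`).** Let $N_0\ge3$ and let Assumption 2 hold. For the patterns of Section III-B, the conclusion of Theorem 1 holds with probability at least $1-2/n$ whenever
$$n\ge C\mu r\,(N+\alpha^{-1}\log n)\log^4n .$$

*Proof.* Put $a=\alpha/(N_0-1)$. User 1 sends a given coordinate while user 2 does not with probability
$$(1-a)^{N_0-1}\big(1-(1-a)^{N_0-2}\big)\ge\tfrac14(1-e^{-\alpha/2})\ge 3\alpha/32 .$$
The number of honest senders is at most twice a binomial variable of mean at most $\alpha N$. By Chernoff's bound, it exceeds $s=12(\alpha N+\log n)$ with probability at most $n^{-4}$. Condition on this happening at no coordinate, which excludes probability at most $n^{-2}$. Since $\alpha\ge1/n$, Assumption 1 then holds with $\lambda\ge\alpha/16$. ∎

Thus, for constant $\alpha,\mu,r$, every update can be exposed even when $T$ is of order $n/\log^4n$.

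**Remark 1 (Optimality).** Tuples of rank-$r$ matrices form an analytic manifold of dimension $Nr(2n-r)$, which exceeds $n^2$ if $Nr>n$. By the constant rank theorem, almost every tuple then lies in a positive-dimensional fiber of $\mathcal A$, for any patterns. For $\alpha N\ge\log n$, Corollary 1 is therefore optimal up to a factor $O(\mu\log^4n)$.

A common pattern has $\omega=1/p-1$. The next result gives the cost of improving this value.

**Corollary 2 (Variance–privacy trade-off).** Suppose that the $m_\ell$ are IID and exchangeable, $0<p<1$, and $\omega\le(1-\beta)(1/p-1)$ for some $\beta>0$. Under Assumption 2, the conclusion of Theorem 1 holds whenever
$$n\ge \frac{C\mu rN\log^4n}{\beta p(1-p)}.$$

*Proof.* Expanding the variance gives $\omega=1/p-1-(1-1/N)\lambda/p^2$. Hence $\lambda\ge\beta p(1-p)$. Apply Theorem 1 with $s=N$. ∎

### B. Reconstruction Thresholds

**Theorem 2 (Reconstruction).** Let Assumption 3 hold with $N\le n$ and $\tau^2\le T$. There are estimators with the following guarantees, each holding with probability at least $1-C/n$.

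(a) With public coordinates, and in polynomial time,
$$\max_i\frac{\|\hat G_i-G_i\|_F^2}{n^2}\le C\,\frac Nn\log^Cn .$$

(b) With hidden coordinates,
$$\min_\pi\max_i\frac{\|\hat G_{\pi(i)}-G_i\|_F^2}{n^2}\le C\left(\frac{N^{3/2}}n+\sqrt{\frac N{pn}}\right)\log^Cn .$$

*Proof.* See Appendix B. ∎

**Theorem 3 (Lower bounds).** Let Assumption 3 hold with $\tau^2\ge T\ge C\log^2N$ and $\log N\le n$.

(a) With public coordinates,
$$1-\mathrm{mse}\le C\left(\frac nN+\frac{\log N}n\right).$$

(b) With hidden coordinates,
$$1-\mathrm{mse}\le C\min\left\{\frac{pn}N+\frac{\log N}n,\ \Big(1+\frac Nn\Big)^2\Big(\frac{n^2}{N^3}+\frac{\log N}N\Big)\right\}.$$

(c) If all users instead apply one common pattern, independent of the updates, then for every $\tau\ge0$,
$$1-\mathrm{mse}\le C\Big(1+\frac Nn\Big)^2\frac{\log N}N.$$

*Proof.* See Appendix C. ∎

**Corollary 3 (Thresholds).** Let Assumption 3 hold with $\tau^2=T\ge C\log^2N$, and let $n\to\infty$ with $\log N=o(n)$. Define
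$$N^*=\begin{cases}n&\text{for public coordinates,}\\ \min\{n^{2/3},\,pn\}&\text{for hidden coordinates.}\end{cases}$$
Then $\mathrm{mse}\to0$ if $N\le N^*/\log^Cn$, and $\mathrm{mse}\to1$ if $N/N^*\to\infty$.

*Proof.* For the first claim, use Theorem 2 and replace any output of norm above $n\sqrt N\log^Cn$ by zero. The failure event then contributes $o(1)$ to the error.

The second claim follows from Theorem 3. In the hidden case, use the first bound of (b) along subsequences with $N/(pn)\to\infty$. Along subsequences where this ratio is bounded, $N=O(n)$ and $N/n^{2/3}\to\infty$, so the second bound tends to zero. ∎

**Remark 2.** The exponent $2/3$ reflects a comparison made in Appendix C. The variance of each entry carries $O(1/N)$ information, for a total of $O(n^2/N)$, while the unknown rotation has order $N^2$ parameters.

**Remark 3 (Scope).** The attacks require small rank. They need not apply after many local steps, as in the experiments of [1], and we report no experiments. The results do not cover data-dependent top-$K$ patterns. Fixed groups that each share a pattern are not exchangeable, so they fall outside Corollary 2. Theorem 3 rules out reconstruction under the stated prior and is not a differential privacy guarantee.

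## VII. Conclusion

The contributor guarantee of sparsified secure aggregation cannot be strengthened to protect incoherent low-rank updates of wide layers, because the aggregate and its coordinates determine them. In the noisy Gaussian model with constant sampling rate, hiding the coordinates lowers the number of users needed from about $n$ to about $n^{2/3}$, and no further. Whether the latter threshold can be attained in polynomial time remains open.

## Appendix

Besides the scalar inequalities of Hoeffding and Bernstein, we use four standard facts.

**F1 (Matrix Bernstein [21]).** Let $X_j$ be independent centered matrices of dimensions polynomial in $n$, with $\|X_j\|\le b$. Let $v$ bound the norms of $\sum\mathbb EX_jX_j^\top$ and $\sum\mathbb EX_j^\top X_j$. Then $\|\sum X_j\|\le C(\sqrt{v\log n}+b\log n)$ with probability at least $1-n^{-10}$.

**F2 (Matrix Chernoff [21]).** Let $X_j$ be independent positive semidefinite $D\times D$ matrices with $\|X_j\|\le b$ and $\sum\mathbb EX_j\succeq aI$. Then $\sum X_j\succeq aI/2$ except with probability $De^{-a/(8b)}$.

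**F3 (Gaussian matrices [22]).** The singular values of a $k\times R$ standard Gaussian matrix lie within $\sqrt R+t$ of $\sqrt k$, except with probability $2e^{-t^2/2}$.

**F4 (Random rotations [23]).** For $R\ge3$, a function on $SO(R)$ that is $b$-Lipschitz in Frobenius norm is sub-Gaussian under Haar measure, with variance proxy $Cb^2/R$.

### A. Proof of Theorem 1

Put $\kappa=s/\lambda$, $\nu=\mu r/n$ and $L=\log n$. By hypothesis, $\nu\kappa L^4$ is below a small constant. Since $\lambda\le p$, $pN\le s$ and $s\ge1$, each of $N,s,1/p,1/\lambda$ is at most $\kappa\le n$.

Let $F_i=A_iB_i^\top$, and let $\Pi_i$ project onto $\mathcal T_i=\{A_iX^\top+X'B_i^\top\}$. For the matrix units $E_\ell$, incoherence gives $\|\Pi_iE_\ell\|_F^2\le2\nu$.

**Lemma 1.** Let $m$ have the law of $m_\ell$. For $q\in\mathbb R^N$ with average $\bar q$, define
$$\varphi(m,q)=\frac1\lambda\sum_jm_j(q_j-\bar q)+\frac{\bar q}p .$$
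Then $\mathbb E[m_i\varphi]=q_i$, $|\varphi|\le3\kappa\|q\|_\infty$, and $\mathbb E[m_i\varphi^2]\le10\kappa\|q\|_\infty^2$.

*Proof.* Take $\|q\|_\infty=1$. The first claim follows from $\mathbb Emm^\top=\lambda I+(p-\lambda)\mathbf 1\mathbf 1^\top$. The second follows from $|\varphi|\le2s/\lambda+1/p$.

For the third, put $D=\sum_jm_j(q_j-\bar q)$, and condition on $m_i=1$ and $\sum_jm_j=t$. The remaining ones form a uniform subset of size $t-1$. Thus $D$ has mean $(q_i-\bar q)\frac{N-t}{N-1}$ and variance at most $\min\{t-1,N-t\}\le2(t-1)\frac{N-t}{N-1}$. Its second moment is therefore at most $4s\frac{N-t}{N-1}$.

Since $\mathbb E[m_i(N-\sum_jm_j)]=(N-1)\lambda$, we obtain $\mathbb E[m_iD^2]\le4s\lambda$. Hence $\mathbb E[m_i\varphi^2]\le8\kappa+2/p$. ∎

**Lemma 2.** Let $\Xi$ be an $n\times n$ matrix with independent centered entries of variance at most $v$ and magnitude at most $b$. Let $\mathcal K$ be a fixed linear map on $n\times n$ matrices with $\|\mathcal KX\|_F\le D\|X\|_F$. Then $\|\mathcal K\Xi\|\le CD(\sqrt{nvL}+bL)$ with probability at least $1-n^{-10}$.

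*Proof.* Apply F1 to $\sum_\ell\Xi(\ell)\mathcal KE_\ell$. For a unit vector $x$,
$$\sum_\ell\|(\mathcal KE_\ell)^\top x\|^2=\sum_{j=1}^n\|\mathcal K^*(xe_j^\top)\|_F^2\le nD^2,$$
and the transposed bound is identical. ∎

**Step 1: Injectivity.** For $H\in\bigoplus_i\mathcal T_i$, the entry $\mathcal A(H)(\ell)$ is the inner product of $H$ with $(M_i(\ell)\Pi_iE_\ell)_i$. This vector has squared norm at most $2s\nu$. Also, $\mathbb E\|\mathcal A(H)\|_F^2\ge\lambda\|H\|_F^2$. By F2, except with probability $n^3e^{-1/(16\kappa\nu)}$,
$$\|\mathcal A(H)\|_F^2\ge\tfrac\lambda2\|H\|_F^2\quad\text{for all }H\in\textstyle\bigoplus_i\mathcal T_i. \tag{4}$$

**Step 2: Partition.** Assign the coordinates independently and uniformly to $\Omega_1,\dots,\Omega_J$, where $J=\lceil10\log_2n\rceil$. Let $\mathcal P_j$ restrict a matrix to $\Omega_j$. By F2, $\Pi_i\mathcal P_j\Pi_i\succeq\Pi_i/(2J)$ for all $i,j$, except with probability $n^{-5}$.

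Using the pseudoinverse, define $\mathcal K_{ij}=\mathcal P_j(\Pi_i\mathcal P_j\Pi_i)^+$. Its range is supported on $\Omega_j$, and
$$\Pi_i\mathcal K_{ij}=\Pi_i,\quad\|\mathcal K_{ij}\|\le\sqrt{2J},\quad\|\mathcal K_{ij}^*E_\ell\|_F\le2J\sqrt{2\nu},\quad\|\mathcal K_{ij}^*E_\ell\|_\infty\le4J\nu. \tag{5}$$

**Step 3: Dual certificate.** Write $F(\ell)=(F_i(\ell))_i$, and set
$$\Lambda^{(1)}(\ell)=(J-1)\mathbf 1[\ell\in\Omega_1]\,\varphi(m_\ell,F(\ell)),$$
$$\Xi_i^{(1)}=M_i\odot\Lambda^{(1)}-(I-\mathcal P_2)F_i,\qquad F_i^{(2)}=\mathcal P_2F_i-\mathcal K_{i2}\Xi_i^{(1)}.$$
For $2\le j\le J$, set
$$\Lambda^{(j)}(\ell)=\varphi(m_\ell,F^{(j)}(\ell)),\qquad\Xi_i^{(j)}=M_i\odot\Lambda^{(j)}-F_i^{(j)},$$
and, if $j<J$, set $F_i^{(j+1)}=-\mathcal K_{i,j+1}\Xi_i^{(j)}$. Each $\Lambda^{(j)}$ is supported on $\Omega_j$. For $\Lambda=\sum_j\Lambda^{(j)}$, summation gives
$$M_i\odot\Lambda=F_i+D_i+\Xi_i^{(J)},\qquad D_i=\sum_{j<J}(I-\mathcal K_{i,j+1})\Xi_i^{(j)}\in\mathcal T_i^\perp. \tag{6}$$

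Let $w_1=\sqrt{\nu/n}\le\nu$, and let $w_j=\max_i\|F_i^{(j)}\|_\infty$ for $j\ge2$. For $j=1$, condition only on $\Omega_2$. For $j\ge2$, condition on the partition and on the patterns in $\Omega_1\cup\dots\cup\Omega_{j-1}$. In both cases $\mathcal K_{i,j+1}$ is fixed. By Lemma 1, the entries of $\Xi_i^{(j)}$ are independent and centered, with variance at most $10\kappa Jw_j^2$ and magnitude at most $4\kappa Jw_j$.

The scalar case of F1, together with (5), gives
$$\|\mathcal K_{i,j+1}\Xi_i^{(j)}\|_\infty\le C\big(\sqrt{\nu\kappa J^3L}+\nu\kappa J^2L\big)w_j\le w_j/2 .$$
Consequently $w_j\le2^{3-j}w_1$. Lemma 2 then gives
$$\|D_i\|\le C\sqrt J\big(\sqrt{n\kappa JL}+\kappa JL\big)w_1\le1/4 .$$
The entrywise bounds also give $\|\Xi^{(J)}\|_F\le n^{-6}$ and $\|\Lambda\|_F\le6n\kappa Jw_1\le n$. All the failure probabilities sum to less than $1/n$.

**Step 4: Recovery.** Let $H=\hat G-G$ and $h=\sum_i\|(I-\Pi_i)H_i\|_*$. Feasibility gives $\|\mathcal A(H)\|_F\le2\delta$. Minimality, the subgradient inequality for the nuclear norm, and (6) give
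$$0\ge\langle F,H\rangle+h\ge\tfrac34h-2n\delta-n^{-6}\|H\|_F .$$
Since $\|\mathcal A(X)\|_F\le\sqrt s\|X\|_F$ for every tuple $X$, (4) gives
$$\|H\|_F\le h+\sqrt{2/\lambda}\,(2\delta+\sqrt s\,h)\le3\sqrt n\,(\delta+h).$$
Combining the last two displays proves the theorem. ∎

### B. Proof of Theorem 2

In this appendix, $\lesssim$ and $\tilde O$ hide factors $C\log^Cn$. Bounds on random quantities hold outside events of total probability $O(1/n)$.

We also apply F1 to polynomially many unbounded summands satisfying $(\mathbb E\|X_j\|^q)^{1/q}\lesssim q^Cb$ for all $q\ge2$. Truncation at $\tilde O(b)$ changes the probabilities, and the means relative to $b$, by an arbitrarily small inverse polynomial. It therefore gives $\|\sum X_j\|\lesssim\sqrt v+b$.

Put $S=\sum_iG_i$ and $W=Y-pS$. All entries of $U$, $V$ and $G_i$ are $\tilde O(1)$, and $\|S\|_\infty\lesssim\sqrt N$. Given the rows $u_a,v_b$ of $U,V$, the entries of $W$ are independent and centered, with variances
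$$\sigma_{ab}^2=\tau^2+\frac{p(1-p)}r\sum_i(u_a^\top P_iv_b)^2. \tag{7}$$
By Bernstein's inequality and $T\ge1$, their $L^q$ norms are $\lesssim q\sqrt T$. Hence F1 gives $\|W\|\lesssim\sqrt{nT}$.

**Part (a).** Given $U,V$, the matrix (3) has independent entries and mean $G_i$. Write $Y(\ell)=\xi G_i(\ell)+Y'$ with $\xi=M_i(\ell)-p$. Then $Y'$ is independent of $\xi$, and $\mathbb EY'^2\lesssim p^2N+T\lesssim T$.

Each entry of (3) thus has variance $\lesssim T/p=N$ and $L^q$ norm $\lesssim q\sqrt T/p\le qN$. By F1, $\|\tilde G_i-G_i\|\lesssim\sqrt{nN}$. The best rank-$r$ approximation at most doubles this error, and its difference from $G_i$ has rank at most $2r$. This proves (a).

**Part (b).** Put $\eta=\sqrt{N/(pn)}$ and $\varepsilon=\eta+N^{3/2}/n$. We may assume that $\varepsilon\le c/\log^{C'}n$ for a large constant $C'$, since otherwise the zero estimator suffices. We analyze Algorithm 1.

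**Step 1: Factors.** By F3, $U[I_1,:]/\sqrt k$ and $V[I_1,:]/\sqrt k$ are within $\tilde O(\sqrt{N/n})$ of matrices $\bar U,\bar V$ with orthonormal columns. Thus, in operator norm,
$$\frac{\sqrt r}{pk}\,Y[I_1,I_1]=\bar U\bar V^\top+\tilde O(\eta).$$
Its top $R$ singular values are $1+\tilde O(\eta)$, so $\bar U\bar V^\top\Psi=\Phi+\tilde O(\eta)$. It follows that $\bar V^\top\Psi$ is within $\tilde O(\eta)$ of an orthogonal matrix $O$. Multiplication by $\bar U^\top$ shows that $\bar U^\top\Phi$ is within $\tilde O(\eta)$ of the same matrix.

Let $A=V[I_1,:]^\top\Psi/\sqrt k$ and $B=U[I_1,:]^\top\Phi/\sqrt k$. Both equal $O+\tilde O(\eta)$, and
$$\hat U=UA+\gamma W[:,I_1]\Psi,\qquad\hat V=VB+\gamma W[I_1,:]^\top\Phi.$$
Therefore
$$\|\hat U-UO\|+\|\hat V-VO\|\lesssim\eta\sqrt n. \tag{8}$$

For $a,b\in I_2$, define the vectors
$$x_a=\big(u_a,\ \Psi^\top W[a,I_1]^\top/\sqrt T\big),\qquad y_b=\big(v_b,\ \Phi^\top W[I_1,b]/\sqrt T\big).$$
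With $\rho=\gamma\sqrt T=O(\eta)$, we have $\langle u_a,v_b\rangle-\langle\hat u_a,\hat v_b\rangle=x_a^\top Ky_b$, where
$$K=\begin{pmatrix}I-AB^\top&-\rho A\\-\rho B^\top&-\rho^2I\end{pmatrix},\qquad\|K\|\lesssim\eta .$$
Writing $\Delta_{ab}=p\,x_a^\top Ky_b/\sqrt r$, we obtain
$$H(a,b)=\sigma_{ab}^2+\Delta_{ab}^2+\big(W(a,b)^2-\sigma_{ab}^2+2W(a,b)\Delta_{ab}\big). \tag{9}$$
The next three steps evaluate the contributions of these three terms to $\Gamma$, uniformly in $z$.

**Step 2: Signal.** Let $\mathcal B(X)=\sum_iP_iXP_i$, and define
$$L_u(z)=\frac1k\sum_{a\in I_2}f_z(a)\,\mathcal B(u_au_a^\top-I).$$
Define $L_v(z)$ in the same way from $g_z$. Since $f_z$ and $g_z$ sum to zero, (7) shows that the first term of (9) contributes $e\langle L_u(z),L_v(z)\rangle$.

The vectorized matrices $\mathcal B(u_au_a^\top-I)$ are independent and centered, with covariance $O(1)$ in operator norm and length $\tilde O(\sqrt N)$. By F1, the matrix with these rows has norm $\tilde O(\sqrt n)$, and their average has length $\tilde O(\sqrt{N/n})$. By (8), replacing $f_z(a)$ with $\cos\langle Oz,u_a\rangle$ therefore changes $L_u(z)$ by $\tilde O(\eta)$ in Frobenius norm.

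Fix a unit vector $z'$ and a block-diagonal $X$ with $\|X\|_F=1$. The variable $\cos\langle z',u_a\rangle\,(u_a^\top Xu_a-\operatorname{tr}X)$ has sub-exponential norm $O(1)$. The pairs $(z',X)$ have an $n^{-C}$-net of size $e^{O(N\log n)}$, and the empirical mean has a Lipschitz constant polynomial in $n$. Bernstein's inequality and a union bound thus give a uniform deviation of $\tilde O(\sqrt{N/n})$.

Gaussian integration by parts gives $\mathbb E[\cos\langle z',u\rangle(uu^\top-I)]=-e^{-1/2}z'z'^\top$. Hence $L_u(z)$ and $L_v(z)$ are both within $\tilde O(\eta)$ of $-e^{-1/2}\mathcal B(Ozz^\top O^\top)$. With $Q_i=O^\top P_iO$, the first term contributes
$$\sum_i\|Q_iz\|^4+\tilde O(\eta).$$

**Step 3: Error in the factors.** Condition on $U[I_1,:]$, $V[I_1,:]$ and $Y[I_1,I_1]$. The vectors $x_a$ are then IID. Write one of them as $x=(u,\zeta)$, with $\zeta=\Psi^\top w/\sqrt T$. We claim that
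$$\operatorname{Var}(x^\top Xx)\lesssim1\quad\text{for every symmetric }X\text{ with }\|X\|_F=1. \tag{10}$$
Given $u$, the entries of $w$ are independent and centered, with $L^q$ norms $\lesssim q\sqrt T(1+\|u\|_\infty)$. We treat the blocks of $X$ separately.

- The term $u^\top X_{11}u$ has variance at most $2$.
- The term $u^\top X_{12}\zeta$ has second moment $\lesssim\mathbb E[(1+\|u\|_\infty)^2\|X_{12}^\top u\|^2]\lesssim1$.
- The last term is $w^\top X'w/T$, where $X'=\Psi X_{22}\Psi^\top$. Its conditional variance is at most $2\max_b\mathbb E[w_b^4\mid u]/T^2$, which has expectation $\lesssim1$.

It remains to bound the variance of the conditional mean of the last term. By (7), this mean is a constant plus $u^\top X''u$, where
$$X''=\frac{1-p}{rN}\sum_{b\in I_1}X'_{bb}\,\mathcal B(v_bv_b^\top).$$
We have $\sum_b|X'_{bb}|\le\|X'\|_*\le\sqrt R$ and $\|\mathcal B(v_bv_b^\top)\|_F\lesssim\sqrt N$. Thus $\|X''\|_F\lesssim1$, which proves (10).

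Each coordinate of $x$ has $L^q$ norm $\lesssim q^C$, so $\|x\|^2$ has $L^q$ norm $\lesssim q^CN$. By (10) and F1, the matrix with rows $\operatorname{vec}(x_ax_a^\top-\mathbb Exx^\top)$ has norm $\lesssim\sqrt n+N$. Since $f_z$ is centered and bounded by $2$, the matrix $L_x=k^{-1}\sum_af_z(a)x_ax_a^\top$ satisfies
$$\|L_x\|_F\lesssim1+N/\sqrt n\quad\text{for every }z.$$
The same holds for the corresponding matrix $L_y$. The second term of (9) therefore contributes at most
$$Cp\,|\operatorname{tr}(K^\top L_xKL_y)|\lesssim p\eta^2\Big(1+\frac{N^2}n\Big)=\frac Nn+\frac{N^3}{n^2}\lesssim\varepsilon .$$

**Step 4: Fluctuations.** Condition on everything except the patterns and noise on $I_2\times I_2$. Then $f_z$, $g_z$ and $\Delta$ are fixed, and the third terms of (9) are independent and centered. After truncating $W$ at $\tilde O(\sqrt T)$, their ranges are $\lesssim T+\sqrt T|\Delta_{ab}|$.

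By (8), $\Delta$ has rank at most $2R$ and norm $\lesssim p\eta n$, so $\|\Delta\|_F^2\lesssim TNn\le Tn^2$. The squared ranges therefore sum to $\tilde O(n^2T^2)$. Hoeffding's inequality, applied over a net of size $e^{O(N\log n)}$, bounds the contribution to $\Gamma$ by
$$\tilde O\Big(\frac{nT\sqrt N}{pn^2}\Big)=\tilde O\Big(\frac{N^{3/2}}n\Big).$$

**Step 5: Separation.** We have shown that $\sup_z|\Gamma(z)-\sum_i\|Q_iz\|^4|\le\varepsilon'$, where $\varepsilon'=\tilde O(\varepsilon)<1/8$. The minimizing projectors satisfy the same bound. For a unit vector $z$ in the range of $\hat Q_j$, it follows that
$$\max_i\|Q_iz\|^2\ge\sum_i\|Q_iz\|^4\ge1-2\varepsilon'.$$
The maximizing index is unique, locally constant in $z$, and unchanged by $z\mapsto-z$. It is therefore constant on this range.

Since the ranks are equal, $\|Q_i-\hat Q_j\|=\|(I-Q_i)\hat Q_j\|\le\sqrt{2\varepsilon'}<1/2$. Distinct $\hat Q_j$ are at distance $1$, so $j\mapsto i$ is a bijection. Finally, $G_i=(UO)Q_i(VO)^\top/\sqrt r$, and (8) gives $\|\hat G_j-G_i\|\lesssim n\sqrt\varepsilon$. This difference has rank at most $2r$, which proves (b). ∎

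### C. Proof of Theorem 3

Additional noise cannot help the server, so for (a) and (b) we take $\tau^2=T$. Split $Z=Z'+Z''$ into independent parts of variance $t^2=T/2$. Then
$$Y=(pS+Z')+W',\qquad W'=\sum_i(M_i-p\mathbf 1\mathbf 1^\top)\odot G_i+Z''.$$

**Lemma 3.** $I(U,V;W')\le Cn^2/N$.

*Proof.* The entries of $W'$ are conditionally independent given $U,V$, so it suffices to bound the information in one entry by $C/N$. Write that entry as $w=\sum_i\xi_ig_i+z$. The $g_i$ are IID and sub-exponential, and the $\xi_i$ are centered Bernoulli variables. Independence and the chain rule give
$$I(g_1,\dots,g_N;w)\le\sum_iI(g_i;w\mid g_{-i},\xi_{-i})\le N\,\mathbb E\,d(g_1),$$
where $d(g)$ is the relative entropy of $\xi g+z$ with respect to $z$, for fixed $g$.

Let $\xi'$ be an independent copy of $\xi$. For $|g|\le t$, the $\chi^2$ bound and the inequality $e^x\le1+x+x^2$ on $[-1,1]$ give
$$d(g)\le\mathbb Ee^{g^2\xi\xi'/t^2}-1\le p^2g^4/t^4=4g^4/N^2 .$$
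For $|g|>t$, convexity gives $d(g)\le pg^2/(2t^2)=g^2/N$. Since $T\ge C\log^2N$, we have $\mathbb E[g_1^2\mathbf 1(|g_1|>t)]\le Ce^{-ct}\le1/N$. Hence $\mathbb Ed(g_1)\le C/N^2$. ∎

We also use the following form of the inequality in [19], [20]. If $f(x,\Theta)$ is centered and sub-Gaussian with proxy $\sigma^2$ for every fixed $x$, then
$$\mathbb Ef(X,\Theta)^2\le4\sigma^2\big(I(\Theta;X)+1\big). \tag{11}$$
Indeed, $\mathbb Ee^{f^2/(4\sigma^2)}\le\sqrt2$ under the product of the marginals, and the Donsker–Varadhan formula gives (11).

Fix an estimator. Reorder its output by the best permutation and normalize it to obtain a tuple $X$ with $\|X\|_F\le1$. Its squared error is at least $\|G\|_F^2-\langle X,G\rangle^2$. It therefore suffices to bound $\mathbb E\langle X,G\rangle^2/(Nn^2)$.

The permutation adds at most $N\log N$ to any mutual information with the view. Moreover, $\mathbb E\|G\|_F^4\le C(Nn^2)^2$, so discarding an event of probability $\epsilon$ changes the ratio by at most $C\sqrt\epsilon$.

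**Revealing one factor.** Condition on $V$, and also on the patterns if they are public. By F3, $\max_i\|V_i\|^2\le Cn$ except with probability $e^{-n}$. For fixed $X$, the variable $\langle X,G\rangle$ is then a centered Gaussian function of $U$ with variance at most $Cn$. Let $\mathcal I$ be the conditional mutual information between $U$ and $Y$. By (11),
$$1-\mathrm{mse}\le C\Big(\frac{\mathcal I}{nN}+\frac{\log N}n\Big).$$
With public coordinates, comparison with pure noise gives $\mathcal I\le\mathbb E\|\mathcal A(G)\|_F^2/(2T)=n^2/2$. This proves (a).

With hidden coordinates, $pS+Z'$ and $W'$ are conditionally independent given $U,V$. Lemma 3 and $p\ge1/N$ give
$$\mathcal I\le\frac{n^2p^2N}T+\frac{Cn^2}N\le Cpn^2,$$
which proves the first bound in (b).

**Revealing the factors up to rotation.** We may assume $R\ge3$, since the remaining bounds are otherwise trivial. Write $U=U'O$ and $V=V'O$, where $U',V'$ are standard Gaussian and $O$ is an independent Haar element of $SO(R)$. Condition on $U',V'$. By F3, their squared norms are at most $C(n+N)$ except with probability $e^{-N}$.

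For fixed $X$, put $X_i'=U'^\top X_iV'/\sqrt r$. Then
$$\langle X,G\rangle=\sum_i\langle X_i',OP_iO^\top\rangle,\qquad\|X'\|_F\le b:=C(n+N).$$
Since $\mathbb E\,OP_iO^\top=I/N$, the mean of this function of $O$ has magnitude at most $\sqrt r\,b$. The function is $2b$-Lipschitz, by Cauchy–Schwarz and the identity $\sum_i\|(O-O')P_i\|_F^2=\|O-O'\|_F^2$.

Let $\mathcal I'$ be the conditional mutual information between $O$ and the view. Applying F4 and (11) to the centered function gives
$$1-\mathrm{mse}\le C\Big(1+\frac Nn\Big)^2\Big(\frac{\mathcal I'}{N^2}+\frac{\log N}N\Big).$$
The sum $S=U'V'^\top/\sqrt r$ does not depend on $O$. For hidden coordinates, data processing and Lemma 3 therefore give $\mathcal I'\le I(U,V;W')\le Cn^2/N$. This completes (b).

For a common pattern $M$, the view consists of $M$ and $M\odot S+Z$. Hence $\mathcal I'=0$ for every $\tau\ge0$, which proves (c). ∎
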